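# Optimal Risk-Tolerant Trading with Path-Dependent Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

In al-Binali's risk-reward framework for unidirectional trading, an investor fixes a risk tolerance $t$ and seeks the best ratio attainable when a forecast comes true. His optimality theorem and its later refinements concern forecasts about the highest exchange rate. We consider forecasts about the whole path. Adapting a construction from option hedging, we give an optimal risk-tolerant algorithm for every forecast. A polynomial-size linear program computes it when the rates take finitely many values and a deterministic finite automaton recognizes the forecast. For forecasts that restrict the highest rate and impose a floor depending on the running high, we prove that an explicit two-threat rule is optimal.

We then find sharp asymptotics for the low volatility forecast proposed by al-Binali. Rates lie in $[m,M]$, there are $n$ known periods, and the forecast is that each move is at most $v$. Fix $m$, $M$ and $t>1$, and let $n\to\infty$. If $nv\to0$, the optimal restricted ratio is $1+(\psi+o(1))nv/m$, for an explicit constant $\psi\in[\frac14,1)$ depending on the tolerance. Let $r$ be the limiting optimal competitive ratio. If $\tau=nv/(2(M-mr))\to\infty$ and $\limsup\tau/\ln n<1$, the optimal reward is $1+e^{-(1+o(1))\tau}$.

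**Keywords:** Competitive analysis, Forecast, Learning-augmented algorithms, One-way trading, Reward, Risk, Volatility.

# Chapter 1: Introduction

An investor who converts dollars to yen over many days usually has an opinion about the market, and seldom trusts it completely. The risk-reward framework of al-Binali [1, 2] describes this situation. The investor accepts a competitive ratio of $t$ times the optimal one, and asks for the smallest possible ratio on the inputs that agree with a forecast.

The main theorem of [1] (Theorem 5.7 there) solves this problem for one forecast, namely that the rate will reach a given level. Later work [6, 8, 11] refines it, but still addresses forecasts about the highest rate. For those forecasts the investor always guards against the same event, a drop to the lowest rate $m$. Forecasts about the path are different. Section 6.2.1 of [1] proposes four forecasts for future study: tighter bounds, a support level, piercing resistance, and low volatility. We treat all four.

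- We begin with an optimal risk-tolerant algorithm for *every* forecast and tolerance, with known or unknown horizon (Corollary 3.2). For finitely many rates and a forecast given by a deterministic automaton, one linear program of polynomial size computes it (Theorem 3.3).

- We next introduce *floor forecasts*, which include the forecast of [1] and the first three proposals. For these an explicit rule with two threats is optimal, and we give a variational formula for its restricted ratio (Theorem 4.2).

- The main technical results concern *low volatility*, with $m,M$ and $t>1$ fixed and a known horizon $n\to\infty$. When $nv\to0$ we find the sharp first-order trade-off between risk and reward (Theorem 5.3). When $nv$ grows, up to a logarithmic threshold, the excess of the reward over 1 decays exponentially, and we find the exact exponent (Theorem 5.7). Trading only at new highs, the first rule of the strategies in [1], forfeits almost all of this excess when $nv$ is a constant of at least $3(M-m)$ (Corollary 5.8).

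Chapter 2 fixes the model and reviews previous work. Chapters 3, 4 and 5 prove the three groups of results in turn, and Chapter 6 lists what remains open.

# Chapter 2: The Unidirectional Problem

## 2.1 Definitions and Concepts

The investor holds one dollar and is offered rates $e_1,e_2,\dots$ from a set $P\subseteq[m,M]$ that contains $m$ and $M$, where $0<m<M$. Put $K=M-m$. The horizon is either *known* and equal to $n\ge2$, or *unknown*. In the second case the sequence has any finite length, and its final rate is announced as such on arrival. All remaining dollars are converted at the final rate.

A *history* is an initial segment of the offers. It is *complete* if it includes the final rate, and $\sigma e$ denotes $\sigma$ followed by $e$. The *high* is $U_i=\max_{j\le i}e_j$, and the first rate counts as a new high. For a complete sequence $\mathbf E$, write $U(\mathbf E)$ for its high and $Y(\mathbf E)$ for the yen an algorithm obtains.

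The competitive ratio is $\sup U/Y$, and $r^\star$ is its optimal value. Given a tolerance $t\ge1$, put $R=tr^\star$. An algorithm is *risk-tolerant* if its competitive ratio is at most $R$. A *forecast* is a nonempty set $F$ of complete sequences, and the *restricted ratio* is $\sup_F U/Y$. Its infimum over risk-tolerant algorithms is $\hat r^\star$, and the optimal *reward* is $f^\star=r^\star/\hat r^\star$.

For $0<c\le R$ define the *target*
$$h_c(\mathbf E)=\begin{cases}U(\mathbf E)/c&\text{if }\mathbf E\in F,\\ U(\mathbf E)/R&\text{otherwise.}\end{cases}$$
An algorithm *meets* a target $h$ if $Y\ge h$ always, and $h$ is then *achievable*. Meeting $h_c$ means being risk-tolerant with restricted ratio at most $c$. Replacing each conversion by its expectation derandomizes any algorithm [7], so our lower bounds also hold for randomized algorithms.

If the investor has $y$ yen and $d$ dollars after $\sigma$, the *wealth line* is $\ell_\sigma(p)=y+pd$. Converting $s$ dollars at rate $e$ subtracts $s(p-e)$ from it. Therefore
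$$\ell_{\sigma e}(e)=\ell_\sigma(e),\qquad \ell_{\sigma e}(p)\le\ell_\sigma(p)\quad(p\ge e).\tag{2.1}$$
In particular, $Y\le\ell_\sigma(p)$ if no rate after $\sigma$ exceeds $p$.

## 2.2 Previous Work

El-Yaniv *et al.* [7] found $r^\star$ using threat-based strategies. Iwama and Yonezawa [8] extended al-Binali's analysis to forecasts that a level will not be reached, and to repeated forecasts. In recent terminology, $R$ is the robustness and the restricted ratio is the consistency. Sun *et al.* [11] found the Pareto-optimal trade-off for a predicted high, and Elenter *et al.* [6] decide the feasibility of ratios prescribed by a step function of the high. Predictions of the horizon [12], and advice on decisions for a variant with peak charges [3], have also been studied.

Chen *et al.* [4] and Zhang *et al.* [13] bound the daily movement of the rate. In their models the bound is a guarantee, so it never fails, and it replaces the bounds $m$ and $M$.

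Three ideas come from option hedging.

- For a finite tree of prices, Theorem 3.1 is essentially a one-sided case of the concave recursion of Roux and Zastawniak [10, Algorithm 3.2 and Remark 3.4]. They also note its efficiency on recombining trees. We give a short proof that allows arbitrary rate sets and an unknown horizon.
- Dawid *et al.* [5] use concave functions to characterize guarantees that depend on the high and the current price, for two-way trading with unbounded prices. Theirs is the closest result to Chapter 4.
- The martingale lying above the rate in Lemma 5.5 is the device of Jouini and Kallal [9].

## 2.3 The Reserve Rule and the Ladder

In this section $P=[m,M]$. Let $r>1$ be the root of $r=\ln\frac{K}{m(r-1)}$, and put
$$b=m(r-1),\qquad L=K-b=M-mr.$$
For $R>1$ put
$$b_R=m(R-1),\qquad \delta(R)=\max\Big\{0,\ \frac1R\ln\frac K{b_R}\Big\}.$$
Thus $\delta(r)=1$, and $\delta(R)<1$ for $R>r$.

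The *reserve rule* is the threat-based rule of [7]. When the high rises from $m+u'$ to $m+u$ with $u>b_R$, it converts $(u-\max\{u',b_R\})/(Ru)$ dollars. Initially $u'=0$.

**Lemma 2.1** *The reserve rule converts at most $\delta(R)$ dollars. If $\delta(R)\le1$, it ensures $Y\ge U/R$, however the other dollars are converted.*

**Proof:** The rule spends nothing if $b_R\ge K$, and otherwise at most $\int_{b_R}^K du/(Ru)$. Every dollar earns at least $m$, and the rule earns a further $(U-m-b_R)^+/R$. The total is at least $U/R$. ■

Given $p_1<\dots<p_k$, and numbers $a_j<p_j$ for $j<k$, define
$$\pi_1=1,\qquad \pi_{j+1}=\pi_j\frac{p_j-a_j}{p_{j+1}-a_j},\qquad w_j=\pi_j-\pi_{j+1}\ \ (j<k),\qquad w_k=\pi_k.\tag{2.2}$$
The weights $w_j$ are positive and sum to 1.

**Lemma 2.2** *If $\ell_0,\dots,\ell_{k-1}$ are affine and $\ell_j(p_j)=\ell_{j-1}(p_j)$ for $1\le j<k$, then*
$$\ell_0(p_1)=\sum_{j<k}w_j\ell_j(a_j)+w_k\ell_{k-1}(p_k).$$

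**Proof:** Writing $p_j$ as a convex combination of $a_j$ and $p_{j+1}$ gives $\pi_j\ell_{j-1}(p_j)=w_j\ell_j(a_j)+\pi_{j+1}\ell_j(p_{j+1})$. Sum over $j<k$. ■

The *ladder* with base $b_0\in(0,K)$ and $J$ steps has $\varepsilon=(K-b_0)/J$, rungs $p_j=m+b_0+(j-1)\varepsilon$ for $1\le j\le J+1$, and $a_j=m$. Here $\pi_j=b_0/(p_j-m)$. Comparing a sum with an integral gives
$$\sum_jw_jp_j=p_1+\varepsilon\sum_{j\ge2}\pi_j\ \ge\ m+b_0+b_0\ln(K/b_0)-\varepsilon.\tag{2.3}$$
For $b_0=b$ the right side is $mr^2-\varepsilon$.

**Corollary 2.3** *Offer the ladder after a history $\sigma$, and let $\ell_j$ be the wealth line after $p_j$. If $\ell_j(m)\ge p_j/c$ for $j\le J$ and $\ell_J(M)\ge M/c$, then*
$$c\,\ell_\sigma(m+b_0)\ge m+b_0+b_0\ln(K/b_0)-\varepsilon.$$
*The hypothesis holds for any algorithm with competitive ratio at most $c$, provided $J+1$ periods remain.*

**Proof:** Combine Lemma 2.2 with (2.3). For the last claim, let the rate drop to $m$ after $p_j$ and stay there. For the top rung, use $Y\le\ell_J(M)$. ■

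Taking $\sigma$ empty, $b_0=b$ and $J=n-1$, and using Lemma 2.1 with $R=r$, we recover
$$r-O(1/n)\le r^\star\le r\tag{2.4}$$
for a known horizon $n$.

# Chapter 3: Arbitrary Forecasts

Let $h\ge0$ be a bounded target. A *cover* of $h$ assigns to every history $\sigma$ a nonnegative, nondecreasing, concave function $W_\sigma$ on $P$, such that:

1. $W_{\mathbf E}\ge h(\mathbf E)$ for every complete $\mathbf E$.
2. $W_\sigma(p)\ge W_{\sigma e}(p)$ whenever $p\ge e$.

Concavity on $P$ means the usual inequality for triples of points of $P$. A large constant is a cover, and a pointwise infimum of covers is a cover. Hence there is a least cover $W^h$. We call a cover *affordable* if $W_\emptyset(p)\le p$ for all $p\in P$.

## 3.1 The Algorithm

**Trading Strategy 3**
Given an affordable cover $W$, a history $\sigma$ that leaves $d$ dollars, and a new rate $e$:

1. If $e$ is final, convert everything.
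2. Otherwise convert the least amount that makes $\ell_{\sigma e}(p)\ge W_{\sigma e}(p)$ for all $p<e$ in $P$. That is, keep
$$d'=\min\Big\{d,\ \inf_{p<e}\frac{\ell_\sigma(e)-W_{\sigma e}(p)}{e-p}\Big\}\ \text{ dollars}.$$

## 3.2 Proof of Optimality and Risk-Tolerance

**Theorem 3.1** *A bounded target $h\ge0$ is achievable if and only if $W^h$ is affordable. TS3 meets $h$ when given any affordable cover of $h$.*

**Proof:** By (2.1), the wealth lines of an algorithm that meets $h$ form a cover. It is affordable because $\ell_\emptyset(p)=p$. The least cover is then affordable too.

Conversely, run TS3. We show that $\ell_\sigma\ge W_\sigma$ on $P$ for every incomplete $\sigma$. This holds initially. Suppose it holds at $\sigma$, let $e$ be non-final, and write $W=W_{\sigma e}$.

By property 2, $\ell_\sigma(p)\ge W(p)$ for $p\ge e$. Since $W$ is nondecreasing, it follows that $d'\ge0$. The new line dominates $W$ at $e$, and it does so to the left of $e$ by construction. If $d'=d$, it also dominates $W$ to the right. Otherwise, for $p<e<p'$, concavity gives
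$$\frac{W(p')-W(e)}{p'-e}\le\frac{W(e)-W(p)}{e-p}\le\frac{\ell_\sigma(e)-W(p)}{e-p}.$$
Taking the infimum over $p$ yields $W(p')\le\ell_\sigma(e)+d'(p'-e)$, as required.

At a final rate $e$ we get $Y=\ell_\sigma(e)\ge W_\sigma(e)\ge h(\sigma e)$. ■

**Corollary 3.2** *For every forecast and every $t\ge1$, with known or unknown horizon,*
$$\hat r^\star=\min\{c\in(0,R]:\ W^{h_c}\text{ is affordable}\},$$
*and TS3 with this cover is an optimal risk-tolerant algorithm.*

**Proof:** Since $W^{\lambda h}=\lambda W^h$, a target $h$ is achievable as soon as $\lambda h$ is achievable for all $0<\lambda<1$. Applied to $U/r^\star$, this shows that a risk-tolerant algorithm exists and that $\hat r^\star\le r^\star$. Applied to $h_{\hat r^\star}$, it shows that the minimum is attained. ■

## 3.3 Computing $\hat r^\star$

**Theorem 3.3** *Let $|P|=k$, and let a deterministic automaton with $N$ states recognize $F$. Then $1/\hat r^\star$ is the value of a linear program with $O(nk^2N)$ variables and $O(nk^3N)$ constraints, whose solution gives an optimal algorithm. For an unknown horizon the factor $n$ is absent.*

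**Proof:** The *state* $\omega$ of an incomplete history consists of its high, its automaton state and, for a known horizon, its length. The empty history has its own state $\omega_0$. Use a variable $\gamma$, and a variable $V_\omega(p)$ for each reachable $\omega$ and each $p\in P$. Maximize $\gamma$ subject to these linear constraints:

- Each $V_\omega$ is nonnegative, nondecreasing and concave, and $V_{\omega_0}(p)\le p$.
- If a non-final rate $e$ leads from $\omega$ to $\omega'$, then $V_\omega(p)\ge V_{\omega'}(p)$ for $p\ge e$.
- If $e$ can be final in state $\omega$ and gives the high $U$, then $V_\omega(e)\ge U/R$. If the automaton then accepts, also $V_\omega(e)\ge\gamma U$.

Let $h=U\max\{1/R,\gamma\mathbf 1_F\}$. A feasible solution gives an affordable cover of $h$, on setting $W_{\mathbf E}\equiv h(\mathbf E)$ for complete histories. Conversely, given an affordable cover, let $V_\omega$ be the infimum of $W_\sigma$ over the histories with state $\omega$. This satisfies every constraint. Now apply Theorem 3.1. ■

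The same program, with every sequence accepted and the constraints involving $R$ removed, computes $r^\star$. For rational data, everything is therefore computable in time polynomial in $n,k,N$ and the bit length. The low volatility forecast needs only $N=k+2$ states.

# Chapter 4: Floor Forecasts

For $S\subseteq P$ and $g:P\to P$, the *floor forecast* is
$$F(S,g)=\{\mathbf E:\ U(\mathbf E)\in S\ \text{ and }\ e_i\ge g(U_i)\text{ for all }i\}.$$
With $P=[m,M]$, this family includes the following.

| Forecast | $S$ | $g(u)$ |
|---|---|---|
| The rate reaches $m+\Delta$ [1] | $[m+\Delta,M]$ | $m$ |
| Tighter bounds $m',M'$ | $[m,M']$ | $m'$ |
| Support level $\kappa$ | $P$ | $m$ if $u<\kappa$, otherwise $\kappa$ |
| Piercing resistance | $P\setminus[\eta_1,\eta_2)$ | $m$ |
| Drawdown at most $\alpha$ | $P$ | $\max\{m,(1-\alpha)u\}$ |

We read piercing resistance as the forecast that a sequence which reaches $\eta_1$ also reaches $\eta_2$.

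## 4.1 The Algorithm

A history is *alive* if $e_j\ge g(U_j)$ in every period so far. A history with high $U$ has the *risk threat* $(m,U/R)$. If it is alive and $U\in S$, it also has the *forecast threat* $(g(U),U/c)$. Every threat $(a,H)$ has $a\le U$.

**Trading Strategy 4**
Given $S,g,R$ and $c$:

1. Before the final period, convert only at a new high.
2. At a new high, convert the least amount that leaves $y+ad\ge H$ for each current threat $(a,H)$.

## 4.2 Analysis of Trading Strategy 4

**Lemma 4.1** *Suppose that an algorithm meets $h_c$, that $e$ is a new high, and that $(a,H)$ is a threat of $\sigma e$. Then $\ell_\sigma(e)\ge H$. If $e$ is not final, then $\ell_{\sigma e}(a)\ge H$.*

**Proof:** If $e$ is final, then $\ell_\sigma(e)=Y\ge h_c(\sigma e)\ge H$. Otherwise continue at the constant rate $a$. The high does not change, and for a forecast threat the resulting sequence lies in $F(S,g)$. Hence $H\le Y\le\ell_{\sigma e}(a)\le\ell_{\sigma e}(e)=\ell_\sigma(e)$. ■

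A *chain* is a sequence $p_1<\dots<p_k$ in $P$, with $k\le n$ if the horizon is known, together with one threat $(a_j,H_j)$ of each history $p_1\dots p_j$. We require $a_j<p_j$ for $j<k$. With the weights (2.2), let $C_R$ be the sum of $w_jp_j$ over the chosen risk threats, and $C_F$ the same sum over the chosen forecast threats. Neither depends on $c$.

**Theorem 4.2** *For every nonempty floor forecast and every $t\ge1$, with known or unknown horizon,*
$$\hat r^\star=\sup_{\text{chains with }C_F>0}\ \frac{C_F}{p_1-C_R/R},$$
*and TS4 with $c=\hat r^\star$ is an optimal risk-tolerant algorithm.*

**Proof:** Fix $0<c\le R$. If an algorithm meets $h_c$, run it on a chain. Lemmas 2.2 and 4.1 give
$$C_R/R+C_F/c=\sum_jw_jH_j\le p_1.\tag{4.1}$$

Conversely, assume (4.1) for all chains, and run TS4. We claim that at each new high $e$, the line $\ell$ held before trading satisfies $\ell(e)\ge H$ for every current threat. Rule 2 can be executed as long as this holds, because converting everything would satisfy it.

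Consider a first failure, at rate $p_k$ with threat $(a_k,H_k)$. Let $p_1<\dots<p_{k-1}$ be the earlier rates at which TS4 converted a positive amount. By minimality, each of these conversions left some threat $(a_j,H_j)$ with $a_j<p_j$ satisfied with equality.

These data form a chain. Indeed, if the $j$th threat is a forecast threat, then $p_j\in S$ and the actual history was alive at that time. Each $p_i$ with $i\le j$ was the high when it was offered, so $p_i\ge g(p_i)$. Thus $p_1\dots p_j$ is alive as well.

The wealth line changed only at $p_1,\dots,p_{k-1}$, so Lemma 2.2 gives
$$p_1=\sum_{j<k}w_jH_j+w_k\ell(p_k)<\sum_jw_jH_j.$$
This contradicts (4.1) and proves the claim.

If the final rate is a new high, the claim gives $Y\ge h_c$. Otherwise the line has not changed since the high $U$ was set. The final rate is at least $m$, and is at least $g(U)$ if the forecast is true. Rule 2 then gives $Y\ge h_c$.

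So $h_c$ is achievable exactly when (4.1) holds for all chains, and TS4 then meets it. Since $h_R$ is achievable, the chains with $C_F=0$ satisfy (4.1), and the other chains have $p_1>C_R/R$. Solving (4.1) for $c$ completes the proof. ■

# Chapter 5: The Low Volatility Forecast

In this chapter $P=[m,M]$, the horizon $n$ is known, and for $v>0$ the forecast is
$$F_v=\{\mathbf E:\ |e_i-e_{i-1}|\le v\text{ for }2\le i\le n\}.$$
We fix $m$, $M$ and $t>1$, and let $n\to\infty$ with $v=v(n)$. By (2.4), $R\to tr$, so $\delta(R)\to\delta(tr)<1$.

## 5.1 Calm Markets

Put $T=(n-1)v$, and for $0\le\delta\le1$ define
$$\psi(\delta)=\max_{0\le\lambda\le1}\big(\lambda-(1-\delta)\lambda^2\big)=\begin{cases}\dfrac1{4(1-\delta)}&\text{if }\delta\le\frac12,\\[6pt] \delta&\text{if }\delta\ge\frac12.\end{cases}$$

### 5.1.1 The Algorithm

Place period $i$ at time $(i-1)v$, and interpolate the rates linearly. On $F_v$ this gives a function $e(\theta)$ on $[0,T]$ with $|e'|\le1$. Let $s(\theta)=T-\theta$.

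**Trading Strategy 5**
Given $n$, $v$ and $\delta=\delta(R)\le1$:

1. Run the reserve rule on $\delta$ dollars. Let $\varphi_0$ be the amount it converts in the first period.
2. If $\delta\ge\frac12$, put $\varphi\equiv\max\{\varphi_0,1-\delta\}$. Otherwise put $\varphi=\min\{q,1-\delta\}$, where
$$q(\theta)=\psi(\delta)\exp\int_0^\theta\frac{1-e'(\xi)}{s(\xi)}\,d\xi.$$
3. By the end of each non-final period $i$, have converted $\varphi((i-1)v)-\varphi_0$ of the other $1-\delta$ dollars. Suspend this rule if the forecast is refuted.

The function $\varphi$ is nondecreasing and depends only on the past. Its values lie in $[\varphi_0,\varphi_0+1-\delta]$, because $\varphi_0\le\delta$, and because $\delta\le\psi(\delta)<1-\delta$ when $\delta<\frac12$. So the rules can be executed, and TS5 is risk-tolerant by Lemma 2.1.

### 5.1.2 Analysis of Trading Strategy 5

Consider an ideal investor who has converted $\varphi(\theta)$ dollars by time $\theta$ and converts the rest at time $T$. Integration by parts shows that this investor obtains $\tilde Y=e(T)-\int_0^T\varphi\,de$.

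**Lemma 5.1** *On $F_v$ we have $U-\tilde Y\le\psi(\delta)T$.*

**Proof:** Let $\theta^*$ maximize $e$. If $\delta\ge\frac12$, then $\varphi$ is a constant in $[1-\delta,\delta]$, and
$$U-\tilde Y=\varphi\,(U-e(0))+(1-\varphi)(U-e(T))\le\delta\theta^*+\delta(T-\theta^*)=\delta T.$$

Now let $\delta<\frac12$, and write $\psi=\psi(\delta)$. Put $G(\theta)=\psi T-\int_0^\theta\varphi\,de$ and $D(\theta)=U-e(\theta)$. We must show that $G(T)\ge D(T)$.

Let $\theta_1$ be the first time at which $q=1-\delta$, or $T$ if there is none. Before $\theta_1$ we have $(qs)'=-qe'=G'$, so $G=qs$. In either case $G(\theta_1)=(1-\delta)s(\theta_1)$. There are two cases.

- Suppose $\theta^*\ge\theta_1$. After $\theta_1$ we have $G'\ge-(1-\delta)$, so $G(\theta^*)\ge(1-\delta)s(\theta^*)\ge(1-\delta)D(T)$. Hence
$$G(T)=G(\theta^*)+(1-\delta)D(T)\ge2(1-\delta)D(T)\ge D(T).$$

- Suppose $\theta^*<\theta_1$. Before $\theta_1$, the function $p=\sqrt{q/\psi}$ lies in $[1,2(1-\delta)]$, and
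$$(sp-s-D)'=(1+e')(1-p/2)\ge0.$$
The function $sp-s-D$ is nonnegative at $\theta^*$. Therefore $D(\theta_1)\le(1-2\delta)s(\theta_1)$, which gives $G(\theta_1)-D(\theta_1)\ge\delta s(\theta_1)$. After $\theta_1$ we have $(G-D)'=\delta e'\ge-\delta$. Hence $G(T)\ge D(T)$. ■

**Lemma 5.2** *If $nv\to0$, every risk-tolerant algorithm has restricted ratio at least $1+(\psi(\delta)-o(1))T/m$, where $\delta=\delta(tr)$.*

**Proof:** Let the restricted ratio be $c$. On sequences of $F_v$ that stay in $[m,m+2T]$, we have $U-Y\le\Gamma$, where $\Gamma=(m+2T)(c-1)$.

Consider the falling sequence whose rate is $m+kv$ when $k$ further periods remain, for $k=n-1,\dots,0$. Let $\ell^k$ be the wealth line after that period, and let $\varphi_k$ be the total converted by then. Put
$$G_k=\Gamma+\ell^k(m+kv)-(m+kv).$$
Then $G_{n-1}=\Gamma$ and $G_{k-1}=G_k+\varphi_kv$. The falling sequence has high $m+T$, so $G_0\ge T$.

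With $k\ge1$ periods left, the rate could instead rise by $v$ in each of them. This sequence is in $F_v$, and has $U\ge m+2kv$ and $Y\le\ell^k(m+2kv)$. It follows that $G_k\ge\varphi_kkv$. Therefore $G_{k-1}\le G_k(k+1)/k$, and
$$G_k\le\Gamma n/(k+1).\tag{5.1}$$

We next use risk-tolerance. Let $J=\lfloor\sqrt n\rfloor$. We claim that
$$\varphi_k\le1-\delta+o(1)\quad\text{uniformly for }k>J.\tag{5.2}$$
This is trivial if $\delta=0$. Otherwise the adversary may abandon the forecast and offer the ladder with base $b_R$ and $J$ steps. Corollary 2.3 gives $\ell^k(m+b_R)\ge m+b_R\delta(R)-K/J$. All conversions so far were at rates at most $m+T$, so $\ell^k(m+b_R)\le m+T+(1-\varphi_k)b_R$. These two bounds prove (5.2).

Fix $\lambda\in(0,1]$, and take $k=\lfloor\lambda(n-1)\rfloor$. By (5.1) and (5.2),
$$T\le G_0=G_k+v\sum_{i=1}^k\varphi_i\le(1+o(1))\frac\Gamma\lambda+\big((1-\delta)\lambda+o(1)\big)T.$$
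Thus $\Gamma\ge(\lambda-(1-\delta)\lambda^2-o(1))T$. Choose the maximizing $\lambda$. ■

**Theorem 5.3** *Fix $m$, $M$ and $t>1$. If $n\to\infty$ and $nv\to0$, then for the forecast $F_v$,*
$$\hat r^\star=1+\big(\psi(\delta)+o(1)\big)\frac{nv}{m},\qquad \delta=\max\Big\{0,\ \frac1{tr}\ln\frac{M-m}{m(tr-1)}\Big\},$$
*and TS5 attains this expansion.*

**Proof:** Lemma 5.2 is the lower bound. On $F_v$, TS5 differs from the ideal investor in two ways. First, conversions are delayed to the next period, which costs at most $v$ yen in total. Second, the reserve rule converts at most $T/(Rb_R)$ dollars after the first period. The ideal investor holds those dollars until the end, and the difference is at most $T$ yen per dollar.

By Lemma 5.1, $U-Y\le\psi(\delta(R))T+v+O(T^2)=(\psi(\delta)+o(1))T$. Finally, $Y\ge m$. ■

The constant $\psi(\delta)$ is close to 1 when $t$ is close to 1. It falls to $\frac14$ when $tr$ reaches $M/m$.

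## 5.2 Active Markets

Put $\tau=nv/(2L)$. Let $\rho$ be the infimum of the restricted ratio on $F_v$ over all algorithms, risk-tolerant or not. It is nondecreasing in $v$.

**Lemma 5.4** $\ (1-1/t)(r^\star/\rho-1)\le f^\star-1\le r^\star/\rho-1$.

**Proof:** The upper bound holds because $\hat r^\star\ge\rho$. For the lower bound, give $1/t$ of the dollar to an optimal online algorithm, which ensures risk-tolerance. Give the rest to an algorithm whose restricted ratio is arbitrarily close to $\rho$. ■

From here on we write $x=e-m$ for the shifted rate.

### 5.2.1 The Adversary

**Lemma 5.5** *Fix $\beta\in(0,1)$. If $\tau\to\infty$ and $\tau\le\ln n$, then $\rho\ge r-O(e^{-(1-\beta)\tau})$.*

**Proof:** Let $J=\lceil e^{(1-\beta)\tau}\rceil$, $\varepsilon=L/J$ and $u_j=b+j\varepsilon$. We construct a random rate $x_i$ together with a martingale $X_i\ge x_i$. Both start at $b$.

For $0\le j<J$, round $j$ starts with $x=X=u_j$ and begins by falling. From $x=X=y>0$, put $y'=\max\{y-v,0\}$.

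- With probability $(u_{j+1}-y)/(u_{j+1}-y')$, both move to $y'$, and the fall continues.
- Otherwise $X$ jumps to $u_{j+1}$ and stays there, while $x$ climbs to $u_{j+1}$ in steps of $v$, the last possibly shorter. The next round then starts.

The process stops, and stays constant, when $x$ reaches $0$ or $K$. The probabilities make $X$ a martingale, and the first $n$ rates always form a sequence of $F_v$.

An algorithm's conversions $s_i$ depend only on the past and sum to 1. Hence
$$\mathbb E Y\le m+\mathbb E\sum_is_iX_i=m+\mathbb E\sum_is_iX_n=m+b=mr.\tag{5.3}$$

The probabilities telescope, so round $j$ falls as far as a point $y$ of its descent with probability $\varepsilon/(u_{j+1}-y)$. In particular, the process reaches $u_j$ with probability $b/u_j$ if it is given unlimited time. By (2.3), its expected high is then at least $mr^2-\varepsilon$.

It remains to bound the probability that time runs out. Sample all $J$ rounds independently in advance, and let $Z_j\le K$ be the depth of the fall in round $j$. Then $\Pr(Z_j\ge z)\le\varepsilon/(\varepsilon+z)$, and round $j$ lasts at most $(2Z_j+\varepsilon)/v+2$ periods. Since $\tau\le\ln n$, we have $Jv\to0$. So the process stops within $n$ periods unless $\sum_jZ_j\ge L\tau-O(1)$.

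Take $\lambda=1/(\beta L)$ and $C=\int_0^K(e^{\lambda z}-1)\,dz/z$. Then
$$\mathbb E e^{\lambda Z_j}\le1+\lambda\varepsilon\int_0^K\frac{e^{\lambda z}}{\varepsilon+z}\,dz\le1+\lambda\varepsilon\big(\ln(1+K/\varepsilon)+C\big).$$
Multiplying over $j$ gives $\mathbb E\exp(\lambda\sum_jZ_j)\le\exp(\lambda L(1-\beta)\tau+O(1))$. By Markov's inequality, time runs out with probability $O(e^{-\lambda L\beta\tau})=O(e^{-\tau})$.

Thus $\mathbb EU\ge mr^2-\varepsilon-O(e^{-\tau})$. The restricted ratio is at least $\mathbb EU/\mathbb EY$, and (5.3) completes the proof. ■

### 5.2.2 The Algorithm

The reserve rule acts as soon as the high passes a level. The next strategy defers part of that conversion, betting that the rate will rise slightly before it falls to a stop. The stops are spread so that the loss on a level is proportional to the depth of the dip, while the adversary's total travel is limited to $nv$.

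Fix $\beta\in(0,1)$, and put
$$z=\frac{\beta b}{16},\qquad \varepsilon=ze^{-(1+3\beta)\tau},\qquad \Lambda=\ln\Big(1+\frac z\varepsilon\Big),\qquad \eta=\frac1{2K^2\Lambda},$$
$$\Delta=\frac{\beta L\varepsilon}{8K^2(1+2m/b)},\qquad c=r-\Delta,\qquad b_c=m(c-1).$$
Note that $b/2\le b_c\le b$. To *settle* an amount $w$ at the shifted rate $x$ means to convert $w/x$ dollars. This earns $w$ yen more than those dollars would earn at rate $m$.

**Trading Strategy 6**
Given the parameters above:

1. For each level $u\in[b_c,K]$, open a lot of size $du/c$ in the first period with $x\ge u$.
2. For $\zeta\in(0,z]$, defer the fraction $\eta u(u+\varepsilon)\,d\zeta/(\zeta+\varepsilon)$ of the lot with *stop* $\zeta$. Settle the rest at once.
3. Settle a deferred piece in the first period, from its opening on, in which $x\ge u+\varepsilon$, or $x\le u-\zeta$, or the rate is final.
4. If the forecast is refuted, wait for the final period.

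The total deferred fraction is $\eta u(u+\varepsilon)\Lambda\le1$. The amount converted in a period is the integral over all pieces settled in it.

### 5.2.3 Analysis of Trading Strategy 6

**Lemma 5.6** *If $\tau\ge b/(2L)$ and $v\le\beta\varepsilon/4$, then TS6 has restricted ratio at most $r-\Delta$ on $F_v$.*

**Proof:** Fix a sequence in $F_v$. Every opened lot is settled, so $Y\ge m+(U-m-b_c)^+/c\ge U/c$, provided that the dollar suffices. We now show that it does.

Define $Z(u)\in[0,z]$ as follows.

- If lot $u$ is never opened, put $Z(u)=0$.
- If it is opened but $x$ never reaches $u+\varepsilon$, put $Z(u)=z$.
- Otherwise let $Z(u)$ be the largest value of $(u-x)^+$ between the opening and the first period with $x\ge u+\varepsilon$, capped at $z$.

A deferred piece with $\zeta>Z(u)$ is settled at $x\ge u+\varepsilon$. Every deferred piece is settled at $x\ge u-\zeta-v>0$, because the rate moves by at most $v$. The dollars spent on lot $u$, per unit of its size, are therefore at most
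$$\frac1u-\eta\Lambda\varepsilon+\int_0^{Z(u)}\Big(\frac1{u-\zeta-v}-\frac1{u+\varepsilon}\Big)\frac{\eta u(u+\varepsilon)}{\zeta+\varepsilon}\,d\zeta.$$
The integrand equals
$$\eta\cdot\frac{u}{u-\zeta-v}\cdot\frac{\zeta+\varepsilon+v}{\zeta+\varepsilon}\le\eta\,\frac{1+\beta/4}{1-\beta/4}\le(1+\beta)\eta,$$
where we used $u\ge b/2$ and $\zeta+v\le2z$. So the cost per unit is at most
$$\frac1u-\eta\Lambda\varepsilon+(1+\beta)\eta Z(u).\tag{5.4}$$
This bound also holds for unopened lots, since it is nonnegative.

Consider the levels in one arithmetic progression with difference $\varepsilon$. The time intervals that define their values $Z(u)$ share only endpoints. In an interval that ends by reaching $u+\varepsilon$, the rate travels at least $2Z(u)$. At most one level of the progression is opened without $u+\varepsilon$ being reached. The sum of $Z$ over the progression is therefore at most $nv/2+z=L\tau+z$. Integrating over the offset of the progression gives
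$$\int_{b_c}^KZ(u)\,du\le\varepsilon(L\tau+z).$$

Now integrate (5.4), using $K-b_c\ge L$. If $\mathcal D$ is the number of dollars spent, then
$$c\,\mathcal D\le\ln\frac K{b_c}-\eta\varepsilon\big(\Lambda L-(1+\beta)(L\tau+z)\big).$$
Since $\Lambda\ge(1+3\beta)\tau$, we have $\Lambda L-(1+\beta)L\tau\ge\beta\Lambda L/2$. Since $\Lambda\ge b/(2L)$, we have $(1+\beta)z\le\beta\Lambda L/4$. Also
$$\ln\frac K{b_c}=r+\ln\frac b{b_c}\le r+\frac{2m\Delta}b.$$
Therefore
$$c\,\mathcal D\le r+\frac{2m\Delta}b-\frac{\beta L\varepsilon}{8K^2}=r-\Delta=c,$$
and $\mathcal D\le1$. ■

**Theorem 5.7** *Fix $m$, $M$ and $t>1$. Suppose that $n\to\infty$ and $\tau=nv/(2(M-mr))\to\infty$. Then, for the forecast $F_v$,*
$$f^\star-1\le\exp\big(-(1-o(1))\min\{\tau,\ln n\}\big).$$
*If also $\limsup\tau/\ln n<1$, then*
$$f^\star-1=\exp\Big(-(1+o(1))\frac{nv}{2(M-mr)}\Big).$$

**Proof:** The first claim follows from Lemmas 5.4 and 5.5 and from $r^\star\le r$, because $\beta$ is arbitrary. When $\tau>\ln n$, first decrease $v$ until $\tau=\ln n$, which cannot increase $\rho$.

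For the second claim, take any $\beta$ small enough that $(1+3\beta)\limsup\tau/\ln n<1$. Then $\varepsilon$ and $\Delta$ are both $\Theta(e^{-(1+3\beta)\tau})$, and both are at least $n^{-\alpha}$ for some $\alpha<1$ and all large $n$. Since $v=O(\ln n/n)$, Lemma 5.6 applies and gives $\rho\le r-\Delta$. By (2.4), $r^\star-\rho\ge\Delta-O(1/n)\ge\Delta/2$. Lemma 5.4 now gives $f^\star-1=\Omega(e^{-(1+3\beta)\tau})$. Let $\beta\to0$. ■

## 5.3 Trading Only at New Highs

**Corollary 5.8** *Fix $m$, $M$ and $t>1$, and let $nv$ be a constant of at least $3(M-m)$. As $n\to\infty$, the optimal reward for $F_v$ stays bounded away from 1. Every algorithm that converts only at new highs and in the final period has reward at most $1+O(1/n)$.*

**Proof:** Increase $v$ by a constant factor, if necessary, so that $\tau\ge b/(2L)$. Then $\varepsilon$ and $\Delta$ are constants and $v\to0$. The first claim follows from Lemmas 5.4 and 5.6 and from (2.4).

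For the second claim, let $n\ge12$, and use the ladder with base $b$ and $J=\lfloor n/2\rfloor$. Its steps have size $L/J\le v$. From any rung the rate can descend to $m$ within $n/3+1$ periods and remain there, all within $F_v$ and within $n$ periods. The algorithm converts nothing after that rung until the final period. If its restricted ratio is $c$, it follows that $\ell_j(m)\ge p_j/c$ at every rung. In particular, $\ell_J(M)\ge\ell_{J+1}(m)\ge M/c$. Corollary 2.3 gives $c\ge r-O(1/n)$, while $r^\star\le r$. ■

# Chapter 6: Conclusion

## 6.1 Contributions

Chapter 3 extends the optimality theorem of [1] from one forecast to all forecasts. Chapter 4 gives an explicit optimal strategy for floor forecasts, which include three of the four proposed in [1]. Chapter 5 treats the fourth, low volatility, with matching upper and lower bounds in two asymptotic regimes.

## 6.2 Future Work

We have no closed form for low volatility when $nv$ is comparable to $M-m$. In that range Corollary 3.2 characterizes the optimum, and Theorem 3.3 computes it for a finite set of rates. Theorems 5.3 and 5.7 also leave open the case $t=1$, the lower-order factors in $f^\star-1$, and the order of $f^\star-1$ once $\tau$ reaches $\ln n$.
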